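# Planning horizons for heterogeneous reverse-convex contact programs in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the time needed to move $N$ labeled balls between two packings of obstacle-free $\mathbb R^n$, $n\ge2$, at speed at most one. The balls may touch and may have different radii. If every diameter and every start–target distance is at most $R$, then time $C_nRN^{1/(2n)}$ suffices. The constant depends neither on the ratios of the radii nor on the extent of the fleet. The bound extends to pair-specific clearances within a factor $\rho$ of the sums of radii, with a constant that also depends on $\rho$. Equal balls attain this order in dimensions 3, 8, and 24, so the worst case in space is $\Theta(RN^{1/6})$. Pair-specific clearances of bounded ratio attain it in every dimension. The bound on the diameters cannot be omitted in the plane, where disks of two sizes can need time $\Omega(\sqrt N)$ for displacements of at most one.

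**Keywords:** reverse-convex constraints; unilateral contact; finite-horizon feasibility; coordinated motion planning; sphere packing; multi-agent systems

**Mathematics Subject Classification:** 90C26, 52C17, 68U05

## 1. Introduction

Consider $N$ agents with bounded speeds that must reach assigned targets while keeping pairwise clearances. Over a finite horizon, this is a program with convex local constraints and reverse-convex coupling. Xue and Chen [1] analyze multiplier methods for such programs with disks of unequal radii, and Pan and Wu [2] treat related robotic models. These methods improve a feasible trajectory toward a stationary point. Whether any solver can bring a jammed fleet to its targets depends first on the length of the horizon.

The constraint qualification in [1, Lemma 4.2] comes from expanding all positions about their centroid. Expansion also unjams a fleet, but it is slow: doubling a dense cluster in $\mathbb R^n$ takes time of order $N^{1/n}$. We show that the square root of this time is enough, and that it can be necessary.

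The known bounds for touching agents concern equal disks in the plane [3]. Unequal radii and higher dimensions raise further difficulties. Densest packings are usually unknown, so there is no reference lattice into which a fleet can be rearranged. A bounded region may contain arbitrarily many small agents. A ball in a saddle-shaped sheet may be caged by its neighbors even when both sides of the sheet are free.

The contributions are as follows:

1. An upper bound $O(RN^{1/(2n)})$ holds in every dimension $n\ge2$ for arbitrary radii, where $R$ bounds the diameters and displacements (Theorem 2.1). Its proof uses no information about densest packings.
2. Equal balls attain the bound in dimensions 3, 8, and 24. Pair-specific clearances of bounded ratio attain it in every dimension (Theorem 2.2).
3. In the plane, agents much larger than the displacement can force time $\Omega(\sqrt N)$ (Theorem 2.3).
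4. The first two results give the order of the worst-case feasible horizon of a finely sampled single-integrator program with terminal constraints (Corollary 4.1).

## 2. Main results

Agent $i$ has radius $r_i>0$. For some $\rho\ge1$, the clearances satisfy

$$
(r_i+r_j)/\rho\le d_{ij}\le r_i+r_j\qquad(i\ne j).\tag{2.1}
$$

Rigid balls are the case $\rho=1$. A *packing* is a tuple $z\in(\mathbb R^n)^N$ with $\|z_i-z_j\|\ge d_{ij}$ for all $i\neq j$. An *instance* consists of a start packing $p$ and a target packing $q$. A *plan* of duration $T$ is a path of packings from $p$ to $q$, defined on $[0,T]$, along which each $z_i$ is 1-Lipschitz.

**Theorem 2.1** (Upper bound)**.** *Let $n\ge2$ and assume (2.1). If $2r_i\le R$ and $\|p_i-q_i\|\le R$ for all $i$, then there is a plan of duration at most $C(n,\rho)\,R\,N^{1/(2n)}$.*

**Theorem 2.2** (Matching lower bounds)**.** *In each setting below there is $c>0$ such that, for every $N$, some instance satisfying the hypotheses of Theorem 2.1 has no plan shorter than $cRN^{1/(2n)}$.*

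1. *$n\in\{3,8,24\}$, and the agents are equal rigid balls of diameter $R$.*
2. *$n\ge2$ is arbitrary, and $\rho=\rho_n$ is a sufficiently large constant depending only on $n$.*

The *stretch* of an instance is its optimal duration divided by its largest displacement. For equal balls in $\mathbb R^3$ whose largest displacement is at least one diameter, the worst-case stretch is therefore $\Theta(N^{1/6})$.

**Theorem 2.3** (Large agents)**.** *There is $c>0$ such that, for every $N\ge4$, some instance of $N$ rigid planar disks of two sizes, with displacements at most one, has no plan shorter than $c\sqrt N$.*

Sections 5–7 state the intermediate results. Proofs are in Appendices A–C.

## 3. Related work

The closest work is by Demaine, Fekete, Keldenich, Meijer, and Scheffer [3]. They obtain constant stretch for well-separated unit disks. For touching unit disks they prove a lower bound $\Omega(N^{1/4})$ and an upper bound $O(\sqrt N)$. Two of their ideas are used here: dividing a fleet into slices by count, and comparing the area needed for exchanges with the area gained at the boundary. The planar equal-disk case of Theorem 2.1 matches their lower bound. Chinta, Han, and Yu [4] obtain constant-factor time-optimal routing of equal disks at high density, still under a separation assumption.

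**Table 1.** Comparison of continuous models. Stretch bounds refer to a largest displacement of at least the largest diameter.

| Work | Dimension | Radii | Contact at endpoints | Stretch |
|---|---|---|---|---|
| [3], separated | 2 | equal | no | $O(1)$ |
| [3], dense | 2 | equal | yes | $\Omega(N^{1/4})$, $O(N^{1/2})$ |
| This paper | any $n\ge2$ | arbitrary | yes | $O(N^{1/(2n)})$, sharp as in Theorem 2.2 |

Discrete analogues include sliding-tile puzzles with few holes [5, 6]. For connected swarms on a grid, Fekete et al. [7] obtain stretch $\Omega(\sqrt N)$ from a row of swaps. Theorem 2.3 also uses a row of swaps, but its obstruction comes from contact alone. Even sparse packings can be locally jammed [8], so empty space need not be directly usable.

We use the grid routing bound of Alon, Chung, and Graham [9]. The equal-ball lower bounds rest on Hales's proof of the Kepler conjecture [10] and on the Cohn–Elkies method [11] with the functions constructed in [12, 13]. The lower bound in general dimension combines a Fourier estimate with local rigidity, in the spirit of crystallization arguments such as [14]. It needs no packing theorem.

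## 4. A heterogeneous reconfiguration program

With sampling period $h$, the single-integrator version of the program in [1], with terminal conditions added, has the constraints

$$
\begin{aligned}
&z_i(t+1)=z_i(t)+hu_i(t),\qquad \|u_i(t)\|\le1,\\
&z_i(0)=p_i,\qquad z_i(K)=q_i,\\
&\|z_i(t)-z_j(t)\|\ge d_{ij},\qquad i\neq j,\quad t=1,\dots,K.
\end{aligned}\tag{4.1}
$$

**Corollary 4.1** (Feasible horizon)**.** *Under the hypotheses of Theorem 2.1, system (4.1) is feasible whenever $Kh\ge CRN^{1/(2n)}$. For the instances of Theorem 2.2, it is infeasible whenever $h\le cR$ and $Kh<cRN^{1/(2n)}$.*

Constants $C,c>0$ depend only on $n$ and $\rho$ and may change between occurrences. For the upper bound we scale to $R=1$. Groups of agents at distance at least one then do not interact. Every plan can be reversed.

The *excursion* of a plan is the largest distance of an agent from its initial position. When a direction $e$ is called *vertical*, the *height* of a point $z$ is $\langle e,z\rangle$, and directions orthogonal to $e$ are *lateral*. The number $W\ge2$ bounds the diameters of the configurations under discussion.

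Suppose $\langle e,z_i\rangle\le\langle e,z_j\rangle$ for all $i\in A$ and $j\in B$. Translating $B$ along the unit vector $e$ decreases no distance, because

$$
\|z_j+te-z_i\|^2=\|z_j-z_i\|^2+2t\langle e,z_j-z_i\rangle+t^2.
$$

We call this motion *opening a crack*.

## 5. Elementary contact motions

The first lemma removes all dependence on the smallest radius.

**Lemma 5.1** (Local exchange)**.** *Two packings whose centers lie in a common ball of radius $K\ge1$ are joined by a plan of duration at most $CK$, whatever the number of agents.*

Divide the lateral space into cells $3k+[0,3)^{n-1}$, $k\in\mathbb Z^{n-1}$. The agents over one cell form a *clump*.

**Lemma 5.2** (Thin slabs)**.** *Let $p,q$ be packings whose heights all lie in one interval of length five.*

1. *If $\|p_i-q_i\|\le3$ for all $i$, there is a plan of duration $C\log W$ and excursion $C$.*
2. *Let a box of cells containing all agents be partitioned into rectangular blocks with at most $\lambda$ cells per side. Suppose $q$ arises from $p$ by translating whole clumps according to a permutation of the cells that preserves each block. Then there is a plan of duration $C(\lambda+\log W)$ that stays within distance $C$ of the slab over the box.*

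Groups separated by a hyperplane at the start may interlock at the target. The next lemma handles this.

**Lemma 5.3** (Approximate cuts)**.** *Partition the agents into $A$ and $B$, with $\langle e,p_i\rangle\le a$ on $A$ and $\langle e,p_i\rangle\ge a$ on $B$. Let $x$ be a packing with $\|x_i-p_i\|\le1$. There is a plan of duration $C\log W$ and excursion $C$ from $x$ to the packing in which $A$ is unchanged and $B$ is translated by $3e$.*

Afterward the groups are separated by a slab of width one. Running this plan backward with $x=q$ is called *healing* the cut.

The last motion converts vertical room into lateral room. Its duration does not depend on the thickness of the fleet.

**Lemma 5.4** (Wedge splitting)**.** *Let an instance with displacements at most one have start heights in $[0,H]$, and let $b\ge b_0(n,\rho)$. There are a partition into pieces and lifts $h_i\in[0,Cb]$, constant on each piece, with the following properties.*

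1. *Each piece has diameter at most $C(H+b)$. In the configuration $(p_i+h_ie)$, distinct pieces are at least $b$ apart.*
2. *For both $x=p$ and $x=q$, there is a plan from $x$ to $(x_i+h_ie)$ of duration $C(b+\log W)\log W$. Its lateral displacements are at most $C$, and its vertical displacements lie in $[-C,Cb]$.*

## 6. Sharing room and the upper bound

Fix a constant $E\ge3$ that exceeds by at least one the constant displacement bounds in Lemmas 5.2–5.4. An *$(s,t)$-plan*, with $s\ge E$, is a plan of duration at most $t$ in which each agent's displacement from its start has lateral norm at most $E$ and vertical component in $[-E,s]$. All instances in this section have displacements at most one.

**Lemma 6.1** (Parallel sweeps)**.** *Suppose the start heights span at most $H$, and every horizontal layer of thickness $H'$, defined by start heights, has an $(s',t')$-plan. Then, for every integer $k\ge1$, the instance has an $(s,t)$-plan with*

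$$
s=k(s'+C),\qquad
t=\Big(\frac H{kH'}+2\Big)\big(t'+C(s'+\log W)\big)+Ck(s'+\log W).
$$

Taking $H'=k=1$ and using Lemma 5.2 gives the *unit-layer sweep*, which is a

$$
\big(C,\;C(H+1)\log W\big)\text{-plan}.\tag{6.1}
$$

Wedge splitting removes the logarithm from the product of room and time.

**Proposition 6.2** (Sweep without logarithmic loss)**.** *There is a constant $H_*$ such that the following holds for $H\ge H_*$. If the start heights span at most $H$ and $\log W\le H^{1/10}$, then there is an $(H^{1/3},CH^{2/3})$-plan.*

To prove Theorem 2.1, we divide the fleet by a tree of cuts. Near the root, room for the cuts comes from the exterior. Farther down, it comes from flattening sparsely occupied slabs. Each leaf is thin in some direction, and the leaves take turns using the room required by Proposition 6.2. Appendix B.3 gives the construction.

## 7. Extremal instances

The two bounds of Theorem 2.2 follow from estimates that charge local distortion to excess volume.

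### 7.1. Equal balls

For $n=3,8,24$, let $\Lambda_n$ be the face-centered cubic, $E_8$, or Leech lattice, respectively, scaled to minimal distance one. Let $\delta_n$ be its number of points per unit volume.

**Lemma 7.1** (Excess volume)**.** *Let $n\in\{3,8,24\}$ and $P\geq2$. Suppose $m$ points with mutual distances at least one lie in a cube of side $P-1$. Then at most $C(\delta_nP^n-m)$ of them have another point at a distance in $[1.1,1.2]$.*

### 7.2. A frame in arbitrary dimension

Fix a large constant $\ell=\ell(n)$. *Frame agents* are indexed by $F=\{0,\dots,L\}^n$ and have clearances

$$
d_{ab}=\min\{\|a-b\|,2\ell\}.\tag{7.1}
$$

Call $a\in F$ *interior* if all lattice points within distance $\ell+\sqrt n$ of $a$ belong to $F$. For interior $a$ and a frame packing $z$, define

$$
\eta_a=\min\Big\{1,\ \max_{b,b'}\big(\|z_b-z_{b'}\|-\|b-b'\|\big)\Big\},
$$

where $\|b-a\|\le\ell+\sqrt n$ and $b'\in\{a,a+e_1,\dots,a+e_n\}$. By (7.1), every difference in this maximum is nonnegative.

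**Lemma 7.2** (Frame rigidity)**.** *If $\ell$ is sufficiently large, $T\le L$, and $\|z_a-a\|\le T$ for all $a\in F$, then*

$$
\sum_{a\text{ interior}}\eta_a\le C(T+1)L^{n-1}.
$$

The hard instance places one further agent at the center of each unit cube and asks it to move to the next center. Each such passage distorts the frame.

## 8. Discussion

The exponent comes from a balance of volume and time. In time $T$, a dense cluster of side $L$ gains volume $O(TL^{n-1})$. If each of its $L^n$ exchanges needs a fixed volume for a fixed time, then $T^2L^{n-1}\gtrsim L^n$. Theorem 2.1 shows that, for diameters and displacements at most $R$, no obstruction has a larger order.

Heterogeneity acts asymmetrically. Small agents are absorbed by Lemma 5.1. Very large planar agents form nearly parallel walls, which make lateral room useless. The exchanges in Theorem 2.3 must therefore share the room available along a single line.

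## 9. Limitations

The plans are centralized and use obstacle-free space. Acceleration limits, corridors, and communication delays are not treated. No claim is made that a local multiplier method finds these plans.

For rigid balls, sharpness is proved here only in dimensions 3, 8, and 24; the planar lower bound is from [3]. In other dimensions it uses pair-specific clearances. The dependence on the displacement is not claimed to be optimal when the displacement greatly exceeds the radii. Theorem 2.3 is only a lower bound.

## 10. Conclusion

In obstacle-free $\mathbb R^n$, balls with diameters and displacements at most $R$ can be reconfigured at unit speed in time $O(RN^{1/(2n)})$, however unequal their radii. In three dimensions the resulting exponent $1/6$ is optimal, already for equal balls.

## Appendix A. Proofs for Section 5

### A.1. Proof of Lemma 5.1

Dilate both packings by the factor $20\rho\sqrt n$ about the center of the ball. Distances are then at least $20\sqrt n(r_i+r_j)$. Enclose both packings in a cube $Q$ of side $O(K)$.

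In each packing, give agent $i$ a dyadic subcube of $Q$ that contains its center and has side in $[2r_i,4r_i)$. These cubes are disjoint, and the agents can move straight to their centers. Fill the rest of $Q$ with dummy cubes of the smallest size used. We obtain two tilings of $Q$ by the same labeled *tiles*. It suffices to connect them by translations without overlap.

*Steps.* For a dyadic side length $\ell$, an *$\ell$-block* is either a tile of side greater than $\ell$ or a dyadic cube of side $\ell$ lying in no such tile. A *step at scale $\ell$* permutes the blocks of side $\ell$ within each dyadic cube of side $16\ell$, or within $Q$ if $Q$ is smaller.

To perform a step, use the layout in which the centers of the $\ell$-blocks are dilated by ten while the blocks remain rigid. Each block has a free collar of width at least $4\ell$ inside its dilated cube. Two blocks of side $\ell$ in the same $16\ell$-cube can be exchanged through these collars in time $O(\ell)$, with one waiting in a corner. A bounded number of exchanges realizes the step, simultaneously in all $16\ell$-cubes.

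Passing between the layouts for $\ell$ and $2\ell$ only spreads or gathers siblings, and takes time $O(\ell)$. The layout at the scale of $Q$ is the tiling itself. Hence a sequence of steps costs $O(K)$ plus a constant times the sum of its scales. Put $B=2^n$.

*Few units of each size.* Let a dyadic cube $D$ be tiled by *units*, which are dyadic cubes that are unions of tiles. Assume there are at most $B^3$ units of each size. We claim that any two tilings of $D$ by these units are joined by steps whose scales sum to $O(\operatorname{side}D)$.

Call a dyadic subcube *split* if it strictly contains a unit. If generation $j$ has $S_j$ split cubes and $V_j$ units, then $BS_j=S_{j+1}+V_{j+1}$. Backward induction shows that $S_j\le B^3$ and that $S_j$ is determined by the list of units.

Order each generation lexicographically by dyadic address. Suppose the split cubes of generation $j$ come first. Their at most $B^4=16^n$ children lie in one dyadic cube of 16 times their side. One step places the split children first and the units after them in a fixed order. Descending through the generations produces a tiling that depends only on the list of units. This proves the claim.

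*Sorting colors.* Color the tiles with $B$ colors. Call a dyadic cube *sorted* if it has at most $B-1$ maximal monochromatic dyadic subcubes of each size and color.

Suppose the children of $D$ are sorted, and take their maximal monochromatic subcubes as units. There are at most $B^3$ of each size. Repeatedly combine $B$ cubes of equal size and color into one. The resulting cubes tile $D$ when placed in order of decreasing size. This tiling is sorted, since a larger monochromatic cube would contain at least $B$ constituents of its smallest size. By the claim, it can be reached at cost $O(\operatorname{side}D)$.

Working upward through the generations, in parallel within each, sorts any cube at a cost proportional to its side.

*Routing.* Color each tile by the child of $Q$ containing its target. Each color has the volume of one child. By uniqueness of finite base-$B$ expansions, each color fills one child after sorting. Put the children in order, and recurse in all of them simultaneously. The costs form a geometric series with sum $O(K)$. ∎

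### A.2. Proof of Lemma 5.2

*Parking.* A *strip* consists of the cells with a given index $k_1$. Shift the indices so that occupied strips have $0<k_1<2^J$, with $J=O(\log W)$. Regard strips $0$ and $2^J$ as raised.

For $j=J-1,\dots,1$, act simultaneously between all pairs of consecutive raised strips. The middle strip has as index an odd multiple of $2^j$. Open cracks by moving the material on its two sides outward by one. The gaps left by raised strips shrink from three to no less than one. Raise the middle strip by $6\cdot2^{n-2}$, and move the two sides back.

At the end, even and odd strips occupy different levels. Repeat within each level for the lateral directions $l=2,\dots,n-1$, using lifts $6\cdot2^{n-1-l}$. Distinct levels remain at least one apart. There is now one level for each parity class of $k$, and clumps on one level are laterally at least three apart.

Pull the levels apart. Then move the clumps within each level vertically, by amounts depending only on $k$ modulo a large even constant. For any prescribed constant $D$, this parks all cells at mutual distance at least $D$. The duration is $O(\log W)$ and the excursion is $O(1)$. Use the same parking places for $p$ and $q$.

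*Part 1.* Near each parking place, reserve a row of $2\cdot3^{n-1}$ separated slots, each large enough for a clump. There is one outgoing and one incoming slot for each adjacent cell, including the cell itself.

By Lemma 5.1, divide each clump among its outgoing slots according to the target cells. If $D$ is large, these operations do not interact. Each subgroup can then travel rigidly to its incoming slot along a path of bounded length that avoids all other slots. Each path conflicts with boundedly many others, so boundedly many rounds suffice. Use Lemma 5.1 to assemble the target clumps, and reverse the parking of $q$.

*Part 2.* Let $\operatorname{rt}(G)$ be the number of rounds of disjoint adjacent swaps needed to realize every permutation of the vertices of a graph $G$. By [9], a path on $\lambda$ vertices has $\operatorname{rt}\le\lambda$, and Cartesian products satisfy $\operatorname{rt}(G\times G')\le2\operatorname{rt}(G)+\operatorname{rt}(G')$. Thus $O(\lambda)$ rounds suffice in every block. The transfers above perform each round on parked clumps in bounded time. ∎

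### A.3. Proof of Lemma 5.3

Let $S$ consist of the agents with $|\langle e,x_i\rangle-a|\le1$. Agents below $S$ belong to $A$, and agents above $S$ belong to $B$. Open cracks that move these two outer groups a large constant distance from $S$.

Apply Lemma 5.2(1) to $S$, with targets $x_i$ on $A$ and $x_i+3e$ on $B$. These targets form a packing, because their heights are at most $a+1$ on $A$ and at least $a+2$ on $B$.

In the desired final state, the heights of $S$ lie in $[a-1,a+4]$, and the outer groups lie below and above this interval. Bringing the outer groups to their final positions therefore reverses the opening of two cracks. ∎

### A.4. Proof of Lemma 5.4

Write $u$ for one lateral coordinate and $v$ for the height. Given $\beta\ge b$, put $P=2H+4\beta$ and define the wedges

$$
V_j=\{\,|u-jP|\le v+\beta,\ 0\le v\le H\,\}.
$$

Membership is always determined by $p$. Choose the origin so that all agents lie between $V_0$ and $V_{2^J}$, with $J=O(\log W)$. We will raise every wedge by $2\beta$.

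In the reference positions $p$, distinct wedges are laterally at least $2\beta$ apart, as are agents on opposite sides of a wedge. A raised wedge is at least $\sqrt2\beta$ from all unraised agents, because $|u-jP|-v$ is $\sqrt2$-Lipschitz. The actual positions $x$ differ from $p$ by at most one. For large $b_0$, motions of bounded excursion therefore cannot close any of these gaps.

Regard $V_0$ and $V_{2^J}$ as raised. In each round, consider every group between consecutive raised wedges, and let $V_j$ be its middle wedge.

1. Apply Lemma 5.3 at the hyperplane $u-jP=-(v+\beta)$ to detach the left part. Pull that part a sufficiently large constant distance along the normal.
2. Apply Lemma 5.3 to the remainder at $u-jP=v+\beta$ to detach the right part.
3. Raise $V_j$ by $2\beta$. This widens both separating slabs.
4. Return the left and right parts to their positions.

A round takes time $O(\beta+\log W)$, and $J$ rounds raise all wedges. The wedges and the regions between them are now pieces of lateral width at most $P$. Their reference positions are at least $\sqrt2\beta$ apart.

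Perform this construction for the lateral directions $l=1,\dots,n-1$, with $\beta_l=10^{n-1-l}b$, each time separately inside the existing pieces. All stages after stage $l$ move an agent by at most $2\beta_l/9+C$, so the pieces do not interact and end at least $b$ apart. Between rounds, all displacements are vertical and nonnegative. This gives the stated bounds. ∎

## Appendix B. Proof of the upper bound

### B.1. Proof of Lemma 6.1

Group the layers into $k$ consecutive stacks of at most $H/(kH')+2$ layers each. Put $u=s'+2E+6$. Open cracks to lift stack $j$ by $(j-1)(u+E+1)$. The stacks can then work independently with vertical displacements in $[-E,u]$.

Lift all layers of a stack by $u$, and process them from the bottom. The finished layers are at their targets with no lift. Lower the next layer to lift $E+2$, which opens a crack above it. Its $(s',t')$-plan now stays at distance at least one from the material above and below. Run that plan, lower the layer to lift three, and heal it with the finished part. Each layer takes time $t'+O(s'+\log W)$.

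Finally, lower and heal the stacks one after another, in total time $O(k(s'+\log W))$. All vertical displacements lie in $[-E,k(s'+C)]$. ∎

### B.2. Proof of Proposition 6.2

We construct $(H^{1/3},\gamma(H)H^{2/3})$-plans with $\gamma\ge1$ bounded. Choose $H_*$ large. For $H_*\le H\le H_*^2$, the sweep (6.1) gives a uniform value of $\gamma$.

For $H>H_*^2$, set

$$
H'=H^{1/2},\qquad s'=H^{1/6},\qquad b=2(s'+E)+1.
$$

Lemma 5.4 reduces the task to the lifted instance from $(p_i+h_ie)$ to $(q_i+h_ie)$. The reduction and its reversal take time $O(H^{1/3})$ and vertical room $O(s')$. The lifted instance has displacements at most one and thickness $H+O(s')$.

A layer of thickness $H'$ meets each piece in a set of diameter $O(H)$. Since $\log(CH)\le(H')^{1/10}$, induction gives this set an $(s',\gamma(H')H^{1/3})$-plan. By the choice of $b$, the plans for different pieces can run simultaneously.

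Apply Lemma 6.1 with the largest $k$ for which the total vertical room $k(s'+C)+O(s')$ is at most $H^{1/3}$. Then $k=H^{1/6}(1-O(H^{-1/6}))$. The total duration is at most

$$
H^{1/3}\big(1+O(H^{-1/6})\big)\big(\gamma(H')H^{1/3}+O(H^{1/6})\big)+O(H^{1/3}).
$$

We may therefore take $\gamma(H)=(1+CH^{-1/6})\gamma(\sqrt H)$. The product of these factors along $H,H^{1/2},H^{1/4},\dots$, stopped in the base range, is uniformly bounded.

The constant $E$ does not grow in the recursion, because the offsets held during a recursive call are vertical and nonnegative. ∎

### B.3. Proof of Theorem 2.1

Treat $N$ as an upper bound on the number of agents. Increasing it by a bounded factor, assume $N=U^{2n}$, where $U=2^J$ is sufficiently large.

Repeatedly divide the fleet at coordinate gaps longer than $N$. Plans of duration $CU<(N-1)/2$ for the resulting groups cannot interact. We may thus take $W=O(N^2)$.

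Let $M$ be a large constant. It will exceed, by at least three, both the excursion of (6.1) and the constant $M_0$ in Step 2. Neither depends on $M$.

We build a tree whose nodes are groups of agents, cutting in the coordinate directions cyclically. Each node has a translated bounding box of its start positions and a margin in each direction. The enlarged boxes of siblings are at least one apart in the direction of their cut, and they lie in the enlarged box of their parent. Nodes at the same depth are processed simultaneously.

A node with $m$ agents also has intervals $I_1,\dots,I_n\subset[0,U^2]$. Their lengths $\tau_l$ satisfy

$$
m\le\tau_1\cdots\tau_n.\tag{B.1}
$$

At the root, every interval is $[0,U^2]$. A cut in direction $l$ subdivides $I_l$ in the spatial order of the parts and leaves the other intervals unchanged.

**Step 1: cuts using exterior room.** Give the root margins $(M+1)U-1$. For the first $nJ$ levels, cut at the median, breaking ties arbitrarily, and halve $I_l$. The product in (B.1) is even at these levels, so (B.1) is preserved. Empty nodes are discarded.

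If the margin in direction $l$ is $2\mu+1$, move the two halves outward by $\mu+1$ each and give them margin $\mu$. These motions take total time $O(U)$. Afterward, all margins equal $M$ and all $\tau_l$ equal $U$.

**Step 2: cuts using interior room.** Declare a node a *leaf* if, for some $l$, its box has side less than $10M(\tau_l+1)$ in direction $l$. Fix one such $l$ as its *thin direction*.

Otherwise, let $l$ be the next cutting direction and regard it as vertical. The box contains at least $\tau_l$ disjoint slabs of thickness $10M$. By (B.1), one of them contains at most $\prod_{l'\ne l}\tau_{l'}$ agents. Open cracks to move the material on both sides of this slab outward by $M-1$.

We now flatten the slab. Partition the lateral cells meeting the box into blocks having between $2\lceil\tau_{l'}\rceil$ and $4\lceil\tau_{l'}\rceil$ cells in each direction $l'\neq l$. This is possible because the node is not a leaf. Each block has at least $\prod_{l'\ne l}\tau_{l'}$ cells with all indices even. Divide the slab into unit layers. We can assign all clumps of all these layers to distinct even cells in their own blocks.

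Process the layers from the bottom using Lemma 5.2(2). Hold the unprocessed layers above their original heights, and the processed layers below theirs, by one sufficiently large constant offset. Processed clumps are laterally separated, so no gaps are needed between processed layers. Finally, move all clumps vertically into one unit layer in the middle of the slab. Call this the *stored layer*. The operation takes time $O(\max_{l'}\tau_{l'}+\log W)$. It stays within a distance $M_0$ of the slab, where $M_0$ is independent of $M$.

Bring both sides back. Cut the more populous side at its median, and move its inner half toward the stored layer by $2M+1$. This gives at most three children with margins $M$. Their enlarged boxes are at least one from each other and from the stored layer. Divide $I_l$ among the children and the stored layer in proportion to their numbers of agents. This preserves (B.1).

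Each child has at most $\lceil m/2\rceil\le2m/3$ agents. Thus the depth is $O(\log N)$, and $j$ levels below Step 1 we have $\max_l\tau_l\le U(2/3)^{\lfloor j/n\rfloor}$. Step 2 takes total time $O(U+\log^2N)$.

**Step 3: solving the leaves.** Treat the $n$ thin directions in turn, regarding the current direction $l$ as vertical. Put $s=\lceil\log W\rceil^4$, enlarging $W$ to at least $N$ if necessary.

Leaves with thin direction $l$ and $\tau_l\le s^3$ use (6.1) within their margins, in time $O(s^3\log W)=O(U)$. For the others, apply Proposition 6.2 to layers of thickness $s^3$ and then Lemma 6.1 with $k=1$. Each such leaf has a $(2s,C_1\tau_l/s)$-plan, for a constant $C_1\geq1$.

To supply the extra vertical room, introduce markers moving along the interval axis:

$$
\varphi_j(t)=jsU+\frac{st}{2C_1},\qquad j=0,\dots,\lfloor U/s\rfloor.
$$

Let $\chi(y)=\min\{1,\max\{0,y\}\}$. Give every leaf or stored layer with $I_l=[a,a']$ the vertical offset

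$$
\Phi(a,t)=2s\sum_j\chi\Big(\frac{a-\varphi_j(t)}{s^3/2}\Big).\tag{B.2}
$$

These offsets are $O(U)$, are nondecreasing in $a$, and change at bounded speed.

For each leaf to be solved, some marker reaches $a$ by time $2C_1U$. Start the leaf's plan at that moment. During the plan, the marker advances by at most $\tau_l/2$, so it stays in $[a,a'-s^3/2]$. It contributes zero to this leaf's offset. It contributes $2s$ to the offset of every group whose interval begins at or after $a'$.

Consider two groups, each a leaf or a stored layer, and the cut at which they separate in the tree. If its direction is not $l$, they remain laterally separated, since $E\le M$. If its direction is $l$, their intervals have the same order as their heights. Then (B.2) never reduces their gap, and it adds at least $2s$ while the lower group runs its plan. Hence no collision occurs.

Create the initial offsets and remove the final ones by linear interpolation. Slow the combined motion by a constant factor to obey the speed limit. Step 3 takes time $O(U)$.

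**Step 4: reassembly.** Work upward through the tree. At a node of Step 2, heal the median cut and push both sides outward by $M-1$. Reverse the flattening, solve the slab by (6.1), and heal its two faces in turn. At a node of Step 1, bring the halves together and heal their cut.

These motions stay within the margins and take total time $O(U+\log^2N)=O(U)$. All agents are then at their targets. ∎

## Appendix C. Proofs of the lower bounds

### C.1. Proof of Lemma 7.1

Repeat the points with period lattice $P\mathbb Z^n$; the result is a packing. Let $m_*$ be the number of original points with a neighbor at a distance in $[1.1,1.2]$.

For $n=8,24$, the papers [12, 13] provide, after scaling, a radial Schwartz function $f$ such that

$$
\hat f\ge0,\qquad f(0)=\delta_n\hat f(0)>0,\qquad f(x)\le0\ \text{ for }\|x\|\ge1.
$$

For $\|x\|\geq1$, it vanishes only at the vector lengths of $\Lambda_n$. The second such length is at least $\sqrt{3/2}>1.2$. Poisson summation, as in [11], gives

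$$
\frac{m^2\hat f(0)}{P^n}\le\sum_{i,j}\sum_{v\in P\mathbb Z^n}f(z_i-z_j+v)\le mf(0)-cm_*.
$$

Thus $m/P^n\le\delta_n$ and $m_*\le C(\delta_nP^n-m)$.

For $n=3$, we use the following results from [10, Section 1], scaled to unit diameter. Each center $v$ of a saturated packing has a *decomposition star* $D(v)$, which records the nearby centers. The stars lie in a compact space carrying a continuous score $\sigma$, and

$$
\operatorname{vol}\operatorname{Vor}(v)+A(v)=\delta_3^{-1}+\kappa\big(\sigma_{\max}-\sigma(D(v))\big)
$$

for a constant $\kappa>0$. The sum of $A(v)$ over a ball of radius $t$ is at most $O(t^2)$. In a maximizing star, the other centers within distance $1.255$ form the face-centered cubic or hexagonal close-packed kissing arrangement, so they all have distance one.

By compactness, stars with a center at a distance in $[1.1,1.2]$ have score at most $\sigma_{\max}-c$. Saturate our packing periodically, sum over balls of radius $t$, and let $t\to\infty$. Added centers contribute nonnegative terms on the right. Hence $P^3\ge m/\delta_3+cm_*$. ∎

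### C.2. Proof of Lemma 7.2

Until $\ell$ is fixed at the end, constants are independent of $\ell$.

*Local rigidity.* If $\eta_a<1$, there is an isometry $\mathcal I_a$ with $\mathcal I_a(a)=z_a$ and

$$
\|z_b-\mathcal I_a(b)\|\le C\ell\eta_a\qquad\text{for }\|b-a\|\le\ell+\sqrt n.\tag{C.1}
$$

Indeed, the Gram matrix of the vectors $z_{a+e_l}-z_a$ is $I+O(\eta_a)$. By polar decomposition, these vectors are within $O(\eta_a)$ of an orthonormal basis. Polarization gives

$$
\langle z_b-z_a,z_{a+e_l}-z_a\rangle=(b-a)_l+O(\ell\eta_a),
$$

which proves (C.1).

*A global inequality.* Let $g\ge0$ be smooth and radial, supported in the unit ball, with integral one and negative radial derivative on $(0,1)$. Put $g_\ell(x)=\ell^{-n}g(x/\ell)$, and let $f$ be the radial profile of $g_\ell*g_\ell$.

The profile of $g*g$ has negative derivative on $(0,2)$, as one sees by pairing points under the reflection $x_1\mapsto-x_1$ in the differentiated convolution. Its second derivative at zero is $-\int(\partial_1g)^2<0$. Therefore $f$ is nonincreasing, vanishes beyond $2\ell$, and satisfies $f'\le-c\ell^{-n-2}$ on $[1,3\ell/2]$.

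By (7.1), every term in

$$
\Delta=\sum_{b,b'\in F}\big[f(\|b-b'\|)-f(\|z_b-z_{b'}\|)\big]
$$

is nonnegative. Each ordered pair occurs in the definition of at most $n+1$ numbers $\eta_a$. Hence

$$
\Delta\ge c\ell^{-n-2}\sum_a\eta_a.\tag{C.2}
$$

Define

$$
\psi(x)=\sum_{a\in F}g_\ell(x-z_a),\qquad \psi_0(x)=\sum_{a\in\mathbb Z^n}g_\ell(x-a),
$$

and put $\omega=\|\psi_0-1\|_\infty$ and $\varepsilon=\int_{[0,1]^n}(\psi_0-1)^2\le\omega^2$. The Fourier coefficients of $\psi_0$ are $\hat g(\ell k)$, so $\omega$ decays faster than every power of $\ell$. Also,

$$
\sum_{a\in\mathbb Z^n}f(\|a\|)=\int_{[0,1]^n}\psi_0^2=1+\varepsilon.
$$

The cube $\Omega=[-T-\ell,L+T+\ell]^n$ contains the support of $\psi$. Expanding the square gives$$
\Delta+\int_\Omega(\psi-1)^2\le|\Omega|-|F|+\varepsilon|F|.\tag{C.3}
$$

*Canceling the bulk term.* For interior $a$, put $\theta_a=C'\ell\eta_a$, with $C'$ large, and let

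$$
Q_a=\mathcal I_a\big(a+[-\tfrac12+\theta_a,\tfrac12-\theta_a]^n\big).
$$

Take $Q_a=\varnothing$ if $\theta_a\ge1/2$. By (7.1), $\|z_b-z_a\|<2\ell$ implies $\|b-a\|\le\|z_b-z_a\|$. Thus (C.1) covers every frame agent within distance $\ell$ of $Q_a$.

For $y\in\mathcal I_a^{-1}Q_a$ and every lattice point $b\ne a$,

$$
\|y-b\|^2-\|y-a\|^2\ge2\theta_a.
$$

Only agents with $\|b-a\|\le\sqrt n$ could be closer than $z_a$ to a point of $Q_a$. For large $C'$, (C.1) therefore places $Q_a$ in the Voronoi cell of $z_a$. In particular, the sets $Q_a$ have disjoint interiors.

On $Q_a$, the sums defining $\psi$ and $\psi_0\circ\mathcal I_a^{-1}$ have $O(\ell^n)$ terms, each with Lipschitz constant $O(\ell^{-n-1})$. By (C.1), they differ by at most $C\eta_a$. Consequently,

$$
\int_{Q_a}(\psi-1)^2\ge\varepsilon-C\theta_a\omega^2-C\eta_a\omega
\ge\varepsilon-C\ell\omega\eta_a.
$$

This also holds when $Q_a$ is empty. Sum over interior $a$ and use (C.2) and (C.3):

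$$
(c\ell^{-n-2}-C\ell\omega)\sum_a\eta_a
\le|\Omega|-|F|+\varepsilon\,\#\{a\in F\text{ not interior}\}.
$$

Fix $\ell$ so large that the coefficient on the left is positive. The right side is $O((T+1)L^{n-1})$. ∎

### C.3. Proof of Theorem 2.2 and Corollary 4.1

We use a large integer $L$ of order $N^{1/n}$ and add distant idle agents to reach exactly $N$. Bounded values of $N$ are covered by one agent that must travel distance $R$. We may assume that the duration satisfies $T\le L$. Both constructions are finally rescaled to the given $R$.

*Part 1.* Start with unit-diameter balls centered at $\Lambda_n\cap[0,L]^n$. Their number is $\delta_nL^n+O(L^{n-1})$. Fix a minimal vector $v$. For every $a\in4\Lambda_n$ with $a,a+v,a+2v$ in the cube, exchange the agents at $a+v$ and $a+2v$. These triples are disjoint. All other targets equal the starts.

The distance between the agents starting at $a$ and $a+v$ increases from one to two, at rate at most two. It spends time at least $1/20$ in $[1.1,1.2]$. Integrating Lemma 7.1 with $P=L+2T+1$ gives

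$$
cL^n\le CT(T+1)L^{n-1}.\tag{C.4}
$$

Hence $T\ge c\sqrt L$.

*Part 2.* Frame agent $a\in F$ starts and ends at $a$. For each interior $a$, add a *passenger* that starts at $a+(\frac12,\dots,\frac12)$ and must move by $e_1$. Passenger–frame clearances are $\sqrt n/2$, and passenger–passenger clearances are $1/2$. Both endpoints are packings. Condition (2.1) holds with $r_i=\ell$ and $\rho_n=4\ell$.

The squared distance from the passenger to agent $a$ changes from $n/4$ to $n/4+2$. It therefore spends time at least $c$ in $[n/4+\frac12,n/4+\frac32]$.

At such a time, $\eta_a\ge c$. To see this, suppose $\eta_a$ is small and use the coordinates of (C.1). The passenger is at distance at least $\sqrt n/2-C\ell\eta_a$ from the nearest lattice point, so it is close to a point of $(\mathbb Z+\frac12)^n$. The squared distance from any such point to $a$ belongs to $n/4+2\mathbb Z$, a contradiction.

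Thus $\int_0^T\eta_a\,dt\ge c$ for every interior $a$. Lemma 7.2 again gives (C.4). This proves Theorem 2.2.

For Corollary 4.1, sampling a plan from Theorem 2.1 gives a feasible trajectory. Conversely, each distance tested above changes by at most $2h$ per step. For sufficiently small $h$, it lies in the relevant interval at $c/h$ or more samples. Lemmas 7.1 and 7.2 apply at every sample. Summing them gives (C.4) with $T=Kh$. ∎

### C.4. Proof of Theorem 2.3

Put $k=\lfloor(N-1)/3\rfloor$ and $A=100k^2$. Place disks of radius $A$ at $(j(2A+1),0)$ for $j=0,\dots,k$, with targets equal to their starts. Midway between consecutive large disks, place two disks of radius $1/2$, at heights $\pm1/2$. Each such pair must exchange positions. Any remaining disks are distant and idle.

Consider a plan of duration $T\le\sqrt k$. Vertical differences between the participating disks stay below $2T+1$. The horizontal distance from a small disk to either adjacent large disk is therefore at least

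$$
A+\tfrac12-\epsilon,\qquad \epsilon=\frac{(2T+1)^2}{A}\le\frac{9}{100k}.
$$

Let $w_j(t)$ be the horizontal distance between the two small disks in gap $j$. The large disks bounding that gap have horizontal distance at least $2A+1+w_j(t)-2\epsilon$. The two outermost large disks each move at most $T$. Summing over the gaps gives

$$
\sum_{j=1}^kw_j(t)\le2T+2k\epsilon.
$$

At some time the two small disks in gap $j$ have equal heights, and then $w_j\ge1$. Since $w_j$ is 2-Lipschitz and vanishes at both endpoints, $\int_0^Tw_j\,dt\ge1/2$. Thus

$$
k/2\le2T^2+0.18\,T\le 2T^2+0.18\,k,
$$

and $T\ge0.4\sqrt k$. ∎
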